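# The parsimonious property determines the integrality gap of subadditive cut covering problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cut covering problem asks for a cheapest multigraph with at least $f(S)$ edges across every cut $S$. Bertsimas and Teo gave uncrossing conditions under which its LP relaxation is *parsimonious*, so that Steiner vertices do not lower the LP value, and they used this to bound the integrality gap. We prove that the two phenomena are equivalent for every symmetric, subadditive, integer valued $f$. Over all metric costs and all sets of Steiner vertices, the worst integrality gap equals, up to absolute constant factors, the worst factor by which Steiner vertices lower the LP value. No uncrossing property is assumed, and edges may be bought repeatedly. It follows that the largest gap of a subadditive problem with $n$ terminals has the order of a Lipschitz extension constant of $\ell_1$. It is unbounded and is $O(\log n/\log\log n)$, while on planar graphs the gap is $O(1)$. If every cut of the terminals has requirement at least $k\ge1$, subadditivity is not needed, and the constant in our upper bound becomes $1+O(1/\sqrt k)$.

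## 1 Introduction

Let $V$ be a finite set, and let $f:2^V\to\mathbb Z_+$ be a nonzero function with $f(\emptyset)=0$ and $f(S)=f(V\setminus S)$. We study the integer program

$$
\begin{aligned}
IZ_f(D)=\text{minimize }\ & c(x)=\textstyle\sum_e c_ex_e\\
\text{subject to }\ & x(\delta(i))=f(\{i\}), && i\in D,\\
& x(\delta(S))\ge f(S), && S\subseteq V,\\
& x_e\in\mathbb Z_+,
\end{aligned}
$$

where $\delta(S)$ is the set of edges with exactly one end in $S$. Its LP relaxation has value $Z_f(D)$, and we omit $D$ when it is empty. When $D=\emptyset$, passing to shortest path distances changes neither value [3, Theorem 4]. We therefore take the graph to be complete and $c$ to be a metric, with zero distances allowed.

Goemans and Bertsimas [7] found that the degree constraints do not affect the relaxation of the survivable network design problem. Bertsimas and Teo extended this *parsimonious property* as follows.

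**Theorem 1 (Bertsimas and Teo [3])** *If $f$ is node subadditive and quasi-supermodular, then $Z_f(D)=Z_f$ for every $D$.*

In their bound on $IZ_f/Z_f$ for 0-1 proper functions, the property serves to discard Steiner vertices. Jain [10] later proved $IZ_f\le2Z_f$ for every quasi-supermodular $f$. Both parsimony and the small gap thus come from uncrossing. Yet natural requirements are often subadditive without being quasi-supermodular, as [3] observes for vehicle routing. Our aim is to find what controls the gap in this larger class.

For a finite set $W$ of Steiner vertices, disjoint from $V$, let $f_W(S)=f(S\cap V)$. Degree constraints on $W$ forbid the use of $W$, so $Z_{f_W}(W)=Z_f$. The *parsimony ratio* $\pi(f)$ and the *integrality gap* $\gamma(f)$ are the least numbers such that

$$Z_{f_W}(W)\le\pi(f)\,Z_{f_W},\qquad IZ_{f_W}\le\gamma(f)\,Z_{f_W}$$

for every $W$ and every metric on $V\cup W$. The functions of Theorem 1 have $\pi(f)=1$. The definition of $\pi(f)$ compares two linear programs and makes no reference to integrality. Our main result is the following.

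**Theorem 2** *There is an absolute constant $C$ such that every subadditive $f$ satisfies*

$$C^{-1}\pi(f)\le\gamma(f)\le C\,\pi(f).$$

*The first inequality holds without subadditivity. For subadditive $f$, given oracles that evaluate $f$ and separate over the relaxation for $f_W$, an integer solution of cost at most $C\pi(f)Z_{f_W}$ can be found in polynomial time.*

In more detail, our contributions are:

1. We show that parsimony is necessary for a small gap. Any bound on $\gamma(f)$, however it is obtained, implies an approximate parsimonious property.

2. We show that parsimony is sufficient when $f$ is subadditive. The proof uses no structure of extreme points.

3. We show that the largest gap of a subadditive function on $n$ terminals has the order of a Lipschitz extension constant. It lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n/\log\log n)$, and on planar graphs the gap is $O(1)$. The best earlier bound we know for this class is the $O(\log n)$ that follows from tree embeddings [6].

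4. For an arbitrary $f$ with $f(S)\ge k\ge1$ for all $\emptyset\ne S\ne V$, we prove $IZ_f\le(1+O(1/\sqrt k))Z_f$, and hence $\gamma(f)\le(1+O(1/\sqrt k))\pi(f)$. The order $1/\sqrt k$ in the first bound is optimal. In particular, the bound $1+O(1/k)$ of Hershkowitz, Klein and Zenklusen [9] for $f\equiv k$ does not extend to general requirements.

The removal of Steiner vertices from fractional networks was studied by Moitra [16]. Its duality with Lipschitz extension is due to Makarychev and Makarychev [14], and Lemma 3 and the duality step of Theorem 7 adapt their argument. The link with integrality is what we add. The closest rounding theorem we know in the literature is that of Lau and Zhou [12], who preserve all cuts at cost $(1+\varepsilon)c(x)+O(n\,c_{\max}/\varepsilon)$. We replace $n\,c_{\max}$ by the cost of a minimum spanning tree. Their theorem also gives spectral domination and respects upper bounds on the variables, which ours does not.

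Section 2 contains definitions and examples. Section 3 proves the first inequality of Theorem 2, and Sections 4 and 5 prove the second. Section 6 derives the worst case bounds, and Section 7 treats large requirements. All implied constants are absolute.

## 2 Subadditive set functions

The function $f$ is *subadditive* if $f(A\cup B)\le f(A)+f(B)$ for all disjoint $A,B$. It is *node subadditive* if this holds when $|B|=1$. It is *quasi-supermodular* if $f(A)+f(B)$ never exceeds the larger of $f(A\cup B)+f(A\cap B)$ and $f(A\setminus B)+f(B\setminus A)$.

For subadditive $f$,

$$f(K)=0,\quad S\cap K=\emptyset\quad\Longrightarrow\quad f(S\cup K)=f(S).\tag{1}$$

One inequality is immediate. The other follows from $f(S)=f(V\setminus S)\le f(V\setminus(S\cup K))+f(K)$.

We write $z\succeq x$ if $z(\delta(S))\ge x(\delta(S))$ for all $S$. Moving the value of an edge onto a path between its ends turns $x$ into such a vector $z$.

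### 2.1 Examples of problems

Every proper function is subadditive. This covers the Steiner tree, generalized Steiner tree, $T$-join and survivable network design problems. The vehicle routing function $2\lceil\sum_{i\in S}d_i/Q\rceil$, where $S$ is the side without the depot, is subadditive too [3]. The class is closed under sums, maxima and the operation $f\mapsto\lceil f/Q\rceil$.

In *single-commodity robust network design* [4] we are given integer supply vectors $b^1,\dots,b^q$, each with sum zero. We must buy integer capacities in which each vector can be routed. The requirement is $f(S)=\max_i|b^i(S)|$, which is subadditive, and separation takes $q$ maximum flow computations.

### 2.2 Cut packings and Lipschitz extensions

Let $\delta_S(e)$ be $1$ if $e\in\delta(S)$ and $0$ otherwise. For weights $y(S)\ge0$ put $d_y(e)=\sum_Sy(S)\delta_S(e)$. We call $y$ a *packing* if $d_y\le c$. By duality, $Z_f$ is the maximum of $\sum_Sy(S)f(S)$ over packings.

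Define $\varphi_y(v)=(1_S(v))_{S:\,y(S)>0}$, with the norm $\|a\|=\sum_Sy(S)|a_S|$. If $y$ is a packing, then $\varphi_y$ is a 1-Lipschitz map from $V$ into a finite dimensional $\ell_1$ space.

**Lemma 3** *Let $x$ be feasible in the relaxation for $f_W$, and let $\psi$ be any extension of $\varphi_y$ to $V\cup W$. Then*

$$\sum_Sy(S)f(S)\le\sum_{uv}x_{uv}\|\psi(u)-\psi(v)\|.$$

*In particular, $Z_f\le L\,Z_{f_W}$ if $\varphi_y$ has an $L$-Lipschitz extension for an optimal packing $y$.*

**Proof:** For $0<t<1$ the set $\{u:\psi_S(u)>t\}$ meets $V$ in $S$, so its cut has value at least $f(S)$. Integrating over $t$ gives $f(S)\le\sum_{uv}x_{uv}|\psi_S(u)-\psi_S(v)|$. Multiply by $y(S)$ and sum. □

We use two known results on extending a 1-Lipschitz map from a subset of a metric space into a Banach space.

**(E1)** (Matoušek [15]) If the metric space is a weighted tree, there is an $O(1)$-Lipschitz extension.

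**(E2)** (Lee and Naor [13]) If the subset has $n$ points, there is an $O(\log n/\log\log n)$-Lipschitz extension. If the metric space is a weighted planar graph, there is an $O(1)$-Lipschitz extension.

## 3 A small gap implies parsimony

We spread the Steiner vertices over a graph of large girth. A fractional solution loses nothing by this, while a cheap integer solution can use only trees of Steiner vertices.

**Proof of the first inequality of Theorem 2:** Fix $W$ and $c$. The LP values are continuous in $c$, so we may assume that all costs are at least some $c_0>0$. Let $x$ be optimal for $Z_{f_W}$.

Every finite graph has finite covering graphs of arbitrarily large girth, since free groups are residually finite. Take an $N$-fold covering $H$ of the complete graph on $W$, with girth greater than $IZ_f/c_0$. Thus each $w\in W$ becomes a fiber of $N$ vertices, and each edge becomes a perfect matching between two fibers. Keep the edges inside $V$, and join every terminal to every vertex of $H$. Give each edge the cost of the edge it comes from. With shortest path costs, this is an instance for $f$ with Steiner set $V(H)$.

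Define $x'$ to agree with $x$ inside $V$, and to equal $x_e/N$ on the $N$ copies of every other edge $e$. It has the same cost as $x$. For a vertex set $S$, let $p(w)$ be the fraction of the fiber of $w$ that lies in $S$, and let $p=1_S$ on $V$. Then

$$x'(\delta(S))\ge\sum_{uv}x_{uv}|p(u)-p(v)|=\int_0^1x(\delta(\{p>t\}))\,dt\ge f(S\cap V).$$

So $x'$ is feasible. An optimal integer solution $z$, routed on the edges of the new graph, therefore costs at most $\gamma(f)Z_{f_W}$.

The solution $z$ also costs at most $IZ_f$, because the edges inside $V$ are available. By the choice of girth, its support inside $H$ is a forest. Take a component of this forest, and attach a separate leaf for each edge of the support that joins the component to a terminal. The result is a tree in which the distance between two such leaves is at least the cost between the corresponding terminals.

Let $y$ be an optimal packing for $Z_f$. Applying (E1) to each tree extends $\varphi_y$ to a map $\psi$ with $\|\psi(u)-\psi(v)\|=O(c_{uv})$ on the support of $z$. Lemma 3 now gives

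$$Z_f=O(c(z))=O(\gamma(f))\,Z_{f_W}.\qquad\square$$

## 4 Rounding without decreasing any cut

In this section $V$ is any metric space with $n$ points, and $M$ is the cost of its minimum spanning tree.

**Proposition 4** *For every $x\ge0$ one can find in polynomial time an integer vector $z\succeq x$ with $c(z)=O(c(x)+M)$.*

We first normalize. The case $M=0$ is trivial. Setting aside integer parts, we assume $x\le1$. Scale the costs so that $M=n^2$, and replace each $c_e$ by $\lfloor c_e\rfloor+1$. The new costs are metric and larger, and $c(x)$ and $M$ grow by at most $M$. So we may assume that the costs are positive integers and $M\le2n^2$. Let $s(e)$ be the least power of 16 that is at least $c_e$.

Let $G$ be obtained by subdividing each edge $e$ into $c_e$ unit edges. A *guide* is a tree $T$ with unit edge lengths whose vertex set contains $V$, together with a position in $G$ for each vertex. Vertices of $V$ are at their own positions, and adjacent vertices have equal or adjacent positions. We extend $c$ to $V(T)$ as the distance between positions, so that $c\le\operatorname{dist}_T$.

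The next lemma says that one short tree serves all pairs, except near a few vertices at each scale. Paying for new edges by the shrinking of a skeleton is an idea from light spanners [5]. The division into straight and exceptional places goes back to Jones [11].

**Lemma 5** *One can construct in polynomial time a guide $T$ with at most $4M$ edges, and sets $H_s\subseteq V(T)$ for $s=1,16,16^2,\dots$, with $\sum_ss|H_s|\le4M$ and the following property. For $u,v\in V$ and $s=s(uv)$, either $\operatorname{dist}_T(u,v)\le11s$, or both $u$ and $v$ are within distance $16s$ of $H_s$ in $T$.*

**Proof:** We maintain a guide $T$ and a subtree $\Gamma$ of it. Both start as the subdivided minimum spanning tree. There is one stage for each $s\le\max_es(e)$, in increasing order. At the start of stage $s$, every vertex is within distance $s$ of $\Gamma$ in $T$.

*Pruning.* Root $\Gamma$ anywhere. Remove from $\Gamma$ every vertex, other than the root, that has no descendant in $\Gamma$ at distance $s$. Let $\ell$ be the number of leaves of the new $\Gamma$ other than the root. Then $\Gamma$ has lost at least $\ell s$ edges, and every vertex is within distance $2s$ of $\Gamma$.

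*Selection.* Call $p\in\Gamma$ *bent* if some $q(p)\in\Gamma$ has $c(p,q(p))\le5s$ and $\operatorname{dist}_T(p,q(p))>7s$. Let $A_s$ be a maximal set of bent vertices at pairwise tree distance greater than $14s$. The balls of radius $7s$ around them in $\Gamma$ are disjoint.

If $A_s\neq\emptyset$, at most $2\ell$ vertices of $\Gamma$ have degree different from 2. Discard the balls that contain such a vertex. Among the remaining centers, draw an arrow from $p$ to $p'$ if $q(p)$ lies in the ball of $p'$. There are no loops and all outdegrees are at most one, so this graph is 3-colorable. It therefore has an independent set $B_s$ with $|A_s|\le3|B_s|+2\ell$.

*Shortcutting.* Treat each $p\in B_s$ in turn. The path in $\Gamma$ from $p$ to $q(p)$ begins with one half $p=p_0,p_1,\dots,p_{7s}$ of the ball of $p$. Add to both $T$ and $\Gamma$ a new path of $5s$ edges from $p$ to $q(p)$, positioned along a shortest path of $G$. Delete the edge $p_0p_1$ from both. Remove $p_1,\dots,p_{7s-1}$ from $\Gamma$ only.

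Both graphs remain trees, and $\Gamma$ loses $2s$ edges. By independence, the other chosen balls are unchanged and the other vertices $q(p')$ stay in $\Gamma$. At the end of the stage every vertex is within distance $9s\le16s$ of $\Gamma$, as the next stage requires.

Since $\Gamma$ starts with $M$ edges, $\sum_ss(\ell_s+2|B_s|)\le M$, where $\ell_s$ is the value of $\ell$ in stage $s$. Hence the final $T$ has at most $4M$ edges, and $\sum_ss|A_s|\le2M$. Let $H_s$ consist of $A_s$ and the ends of all edges deleted from $T$ in stage $s$ or later. These ends contribute at most $4\sum_ss|B_s|\le2M$ to $\sum_ss|H_s|$.

Now let $s=s(uv)$. After the pruning in stage $s$, let $p,q$ be the vertices of $\Gamma$ nearest to $u,v$. Then $c(p,q)\le5s$. If $\operatorname{dist}_T(p,q)\le7s$, a path of length at most $11s$ joins $u$ and $v$. Otherwise both $p$ and $q$ are bent, and paths of length at most $16s$ join $u$ and $v$ to $A_s$. If one of these paths is later broken, its surviving part at $u$ or $v$ ends in $H_s$. □

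**Proof of Proposition 4:** We first work on $V(T)$. Route every edge $e$ with $\operatorname{dist}_T(e)\le11s(e)$ along $T$. Replace every other edge $uv$, with $s=s(uv)$, by tree paths of length at most $16s$ from $u$ and $v$ to vertices $a,a'\in H_s$, together with the edge $aa'$. This edge costs at most $33s$. The total cost grows by a constant factor.

For each $s$, the edges $aa'$ form a weighted graph on $H_s$. By the theorem of Batson, Spielman and Srivastava [1], we can find in polynomial time a reweighted subgraph with $O(|H_s|)$ edges in which every cut has between one and two times its former value. The total weight at most doubles, so the cost is still $O(c(x))$. The support of the whole vector now costs $O(|E(T)|+\sum_ss|H_s|)=O(M)$. Round all values up.

To return to $V$, route this integer vector along shortest paths of $G$. Let $z_{uv}$ be the least multiplicity on the subdivision of $uv$. This does not increase the cost. A set $S\subseteq V$ extends to a cut of $G$ that crosses each edge of $\delta(S)$ at a unit edge of least multiplicity, and crosses nothing else. Hence $z(\delta(S))\ge x(\delta(S))$. □

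## 5 Parsimony implies a small gap

Let $f$ be subadditive. Put $U=V\cup W$ and $g=f_W$, which is subadditive on $U$. A spanning tree of $U$, or even of $V$, can cost far more than $Z_g$. So we must split the instance before using Proposition 4.

For $K\subseteq U$ with $g(K)=0$, define

$$Z^K=\min\{c(x):\ x\ge0,\ x(\delta(S))\ge g(S\cap K)\text{ for all }S\subseteq U\}.$$

Let $Z_K$ be the same minimum when only edges inside $K$ may be used.

### 5.1 A decomposition of fractional solutions

The difficulty is that many parts $K$ may rely on the same edges of an optimal solution. The next lemma finds parts for which the total cost nevertheless stays bounded.

**Lemma 6** *From an optimal solution $x^*$ for $Z_g$ one can compute in polynomial time a partition of $U$ into sets $K$ with $g(K)=0$, and a spanning tree $T_K$ of each, such that*

$$\sum_Kc(T_K)\le4Z_g,\qquad\sum_KZ^K\le54Z_g.$$

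**Proof:** *Step 1: the partition.* We use the growth and pruning method of Goemans and Williamson [8], in a manner similar to the clustering of [2]. The initial clusters are singletons. A cluster $C$ is *active* if $x^*(\delta(C))\ge1/2$. Raise $y(C)$ at unit rate for all current active clusters. When an edge $e$ leaving an active cluster has $d_y(e)=c_e$, add it to a forest $F_0$ and merge its two clusters. Stop when no current cluster is active. Then, as long as some inactive cluster, current or past, has exactly one forest edge leaving it, delete that edge. Let $F$ be the remaining forest.

At any moment of the growth, $F$ induces a forest on the current clusters in which no inactive cluster is a leaf. So the active clusters have average degree at most 2, and

$$c(F)\le2\sum_Cy(C)\le4\sum_Cy(C)\,x^*(\delta(C))\le4Z_g.$$

Let $\mathcal C$ be the family of inactive clusters that no edge of $F$ leaves. It is laminar and covers $U$. For $C\in\mathcal C$, let $K_C$ be $C$ minus the smaller members of $\mathcal C$. The nonempty sets $K_C$ are our parts.

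No edge of $F$ leaves $K_C$. We claim that $F$ connects it. Let $u,v\in K_C$, and suppose that some edge of their path in $F_0$ was deleted. The cluster responsible for the first such deletion was crossed exactly once by the path, so it contains exactly one of $u,v$. It belongs to $\mathcal C$, and by laminarity it is a proper subset of $C$. This contradicts $u,v\in K_C$. We take the components of $F$ as the trees $T_K$.

*Step 2: removing one part.* We treat the members of $\mathcal C$ in order of increasing size, skipping those with $K_C=\emptyset$. Let $R$ be the union of the untreated parts. We maintain a vector $x$, initially $x^*+1_F$, such that

(a) $x(\delta(S))\ge g(S\cap R)$ for all $S$;

(b) $x(\delta(C))<1/2$ for every untreated $C$;

(c) $x_e\ge1$ on the trees of the untreated parts.

Let $C$ be next, and put $K=K_C=C\cap R$. Fix $o\in K$, and let $X$ minimize $x(\delta(X))$ subject to $o\in X\subseteq C$. By (b), $x(\delta(X))<1/2$. By (c), $K\subseteq X$. By (a) and integrality, $g(K)=0$.

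Let $x_X$ be the part of $x$ inside $X$. For $a\in X$ put $h(a)=c(o,a)$ and $b_a=\sum_{v\notin X}x_{av}$. Form $x'$ by deleting the edges inside $X$ and moving to $o$ the inner end of each edge of $\delta(X)$. By the triangle inequality,

$$c(x)-c(x')\ge c(x_X)-\sum_{a\in X}b_ah(a).\tag{2}$$

The value $x'(\delta(S))$ equals $x(\delta(S\cup X))$ or $x(\delta(S\setminus X))$. By (1), $x'$ therefore satisfies (a) for $R\setminus K$. Property (b) persists because every later cluster contains $C$ or is disjoint from it. Property (c) persists as well.

*Step 3: a solution for the removed part.* We claim that

$$Z^K\le6\,\big(c(x)-c(x')+c(T_K)\big).\tag{3}$$

Applying (a) to $S\cap X$ gives $x_X(\delta(S))\ge g(S\cap K)-1/2$. Since $g$ is integral, $2x_X$ is feasible for $Z^K$. We shorten this solution by discarding what lies far from $K$.

Take $\Delta>c(T_K)$, and choose $t$ uniformly in $[\Delta,2\Delta]$. Move to $o$ every edge end $a$ with $h(a)>t$. No vertex of $K$ moves, so feasibility is preserved. Put

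$$h^+=\max(h-2\Delta,0),\qquad \bar c_{uv}=c_{uv}-|h^+(u)-h^+(v)|.$$

Consider an edge $uv$ with $h(u)\le h(v)$. It is kept unchanged only if $h(v)\le t$, and then $c_{uv}=\bar c_{uv}$. If $h(u)\le t<h(v)$, its new cost is $h(u)\le2\Delta$. This event has probability at most

$$\frac{\min(h(v),2\Delta)-\min(h(u),2\Delta)}{\Delta}\le\frac{\bar c_{uv}}{\Delta}.$$

In the remaining case the edge disappears. Its expected cost is therefore at most $3\bar c_{uv}$, and $Z^K\le6\,\bar c(x_X)$.

The minimality of $X$ gives $x_X(\delta(Y))\ge\sum_{a\in X\setminus Y}b_a$ whenever $o\in Y\subseteq X$. Apply this to $Y=\{a\in X:h(a)\le t\}$, and integrate over $t>2\Delta$. Since $\sum_ab_a<1/2$, we obtain

$$c(x_X)-\bar c(x_X)\ge\sum_ab_ah^+(a)\ge\sum_ab_ah(a)-\Delta.$$

Combining this with (2) and letting $\Delta$ decrease to $c(T_K)$ proves (3).

The inequalities (3) telescope, and give $\sum_KZ^K\le6(c(x^*)+2c(F))\le54Z_g$. □

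### 5.2 Proof of the upper bound

**Proof of the rest of Theorem 2:** We first show that $Z_K\le\pi(f)Z^K$ for each part $K$. If $K\cap V=\emptyset$, both sides vanish. Otherwise fix $o\in K\cap V$. Move all terminals of $V\setminus K$ to the location of $o$, and leave Steiner vertices at their old locations.

Take an optimal solution for $Z^K$ on the old locations. Add large values on the zero cost edges from $o$ to the moved terminals. Since $f(V\setminus K)=0$, (1) shows that this covers $f$ in the new instance. Hence some solution on the terminals alone costs at most $\pi(f)Z^K$. Merge the moved terminals into $o$. By (1) again, the result is feasible for $Z_K$.

Now apply Proposition 4 inside each $K$ to an optimal solution for $Z_K$, and let $z$ be the sum of the resulting integer vectors. By subadditivity,

$$z(\delta(S))\ge\sum_Kg(S\cap K)\ge g(S).$$

By Lemma 6 and $\pi(f)\ge1$,

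$$c(z)=O\Big(\sum_KZ_K+\sum_Kc(T_K)\Big)=O(\pi(f))\,Z_g.\tag{4}$$

The algorithm solves the relaxation for $g$, runs Step 1 of Lemma 6, solves the programs $Z_K$, and rounds. To separate for $Z_K$, add large values on the edges from one vertex of $K$ to $U\setminus K$, and call the oracle for $g$. By (1), the enlarged vector covers $g$ exactly when the given vector is feasible for $Z_K$. □

### 5.3 On the minimality of the conditions

**Remarks:**

1. Node subadditivity does not suffice in Theorem 2. Let $|V|=4n$. Let $f(S)=1$ if $|S|\in\{1,2n,4n-1\}$, and $f(S)=0$ otherwise. This function is node subadditive. Arrange the vertices in $2n$ pairs, with cost 0 inside a pair and cost 1 elsewhere. The value 1 inside pairs and $1/(4n^2)$ elsewhere gives $Z_f\le2$. An integer vector of cost at most $n/2$ leaves $n$ pairs isolated, and their union is uncovered. Thus $\gamma(f)\ge n/4$, whereas $\pi(f)=O(\log n)$ by Lemma 3 and (E2).

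2. The ratio $\pi(f)$ imposes degree constraints on the Steiner vertices only. Imposing them on the terminals too would make Theorem 2 false. For the subadditive function on four vertices in [3, Section 3.3], the relaxation with $D=V$ is infeasible.

## 6 Applications in worst case analysis

Let $e_n$ be the least $L$ with the following property: every 1-Lipschitz map from an $n$-point subset of a finite metric space into a finite dimensional $\ell_1$ space has an $L$-Lipschitz extension. Makarychev and Makarychev [14, Section 5] show that $e_n=\Omega(\sqrt{\log n/\log\log n})$, and (E2) gives $e_n=O(\log n/\log\log n)$.

**Theorem 7** *The supremum of $\gamma(f)$ over subadditive functions on $n$ terminals is $\Theta(e_n)$. The same holds for the supremum over submodular functions.*

**Proof:** Lemma 3 gives $\pi(f)\le e_n$. Nonnegative submodular functions are subadditive. By Theorem 2, it therefore suffices to find submodular functions with $\pi(f)$ arbitrarily close to $e_n$.

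Let $c$ be a metric on $U=V\cup W$ with positive distances, and let $\varphi:V\to\ell_1^m$ be 1-Lipschitz. Decomposing each coordinate into level sets, write $\varphi(v)=a+\sum_S1_S(v)a_S$, where the weights $y(S)=\|a_S\|_1$ satisfy $d_y(uv)=\|\varphi(u)-\varphi(v)\|_1$. Thus $y$ is a packing.

Let $L$ be least such that some $y'\ge0$ on subsets of $U$ satisfies

$$d_{y'}\le Lc,\qquad\sum_{S':\,S'\cap V=S}y'(S')=y(S)\quad(S\subseteq V).$$

Then

$$\psi(u)=a+\sum_{S':\,y'(S')>0}1_{S'}(u)\,\frac{y'(S')}{y(S'\cap V)}\,a_{S'\cap V}$$

is an $L$-Lipschitz extension of $\varphi$. By LP duality,

$$L=\max_{x\ge0,\ x\ne0}\frac{\sum_Sy(S)f_x(S)}{c(x)},\qquad\text{where }f_x(S)=\min_{S'\cap V=S}x(\delta(S')).$$

The maximum is approached by integer vectors $x$. For these, $f_x$ is integral, symmetric and submodular. The vector $x$ covers $(f_x)_W$, while $Z_{f_x}\ge\sum_Sy(S)f_x(S)$. Hence $\sup_x\pi(f_x)\ge L$. Taking the supremum over $U$, $c$ and $\varphi$ completes the proof. □

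**Corollary 8** *If $f$ is subadditive and the costs are shortest path distances in a planar graph on $V\cup W$, then $IZ_{f_W}=O(Z_{f_W})$.*

**Proof:** Lemma 3 and (E2), with $K$ as the set of terminals, give $Z_K=O(Z^K)$. Substitute this in (4). □

**Corollary 9** *Single-commodity robust network design, with an explicit list of scenarios on $n$ terminals, has a polynomial time $O(\log n/\log\log n)$-approximation. On planar graphs it has an $O(1)$-approximation. On general graphs the gap of its cut relaxation is unbounded.*

**Proof:** The algorithm is that of Section 5.2. For the last claim, an integral symmetric submodular $f$ equals $\max_b|b(S)|$, where $b$ ranges over the vertices of its base polytope. These are integer vectors with sum zero, so Theorem 7 applies. □

## 7 On the approximability of problems with large requirements

We return to the notation of Section 4 and sharpen Proposition 4.

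**Theorem 10** *For every $x\ge0$ there is an integer vector $z\succeq x$ with*

$$c(z)\le c(x)+O\big(\sqrt{M\,c(x)}+M\big).$$

*Consequently, if $f(S)\ge k\ge1$ for all $\emptyset\ne S\ne V$, then $IZ_f\le(1+O(1/\sqrt k))Z_f$ and $\gamma(f)\le(1+O(1/\sqrt k))\pi(f)$. Subadditivity is not required.*

We round independently and repair the deficient cuts. The cost of the repair is controlled by the next proposition. In it, the costs are normalized as in Section 4, and the $\sigma_e$ are independent uniform signs.

**Proposition 11** *For every set $J$ of edges on $V$,*

$$\mathbb E\max_{y\ \mathrm{packing}}\sum_{e\in J}\sigma_ed_y(e)=O\big(\sqrt{M\,c(J)}\big).$$

A packing on $V$ extends to $G$: cut each edge of $\delta(S)$ at a uniformly random unit edge. It then pulls back to the guide $T$ of Lemma 5. So we may let $y$ range over packings on $V(T)$.

### 7.1 One change of scale

**Lemma 12** *Let $\rho=16^{-i}r$ with $i\ge0$. Let $e_j,e_j'$, for $1\le j\le m$, be pairs of vertices of cost $O(r)$, with loops allowed. Suppose that each end of $e_j$ is at cost $O(\rho)$ from the corresponding end of $e_j'$. Let $F$ be a set of edges that connects the two ends of each of these $2m$ pairs. Then there is a function $\Lambda$ of the signs, with $\mathbb E\Lambda^2=O(1)$, such that every packing $y$ satisfies*

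$$\Big|\sum_j\sigma_j\big(d_y(e_j)-d_y(e_j')\big)\Big|\le\Lambda\,2^{-i}\sqrt{(i+1)\,m\,r\,B},\tag{5}$$

*where $B=\sum_{e\in F}d_y(e)+(\rho|F|-r)_+$.*

**Proof:** For an integer valued function $p$ on the vertices, write $\nabla p(uv)=p(u)-p(v)$. Put

$$D=\sum_{e\in F}|\nabla p(e)|,\qquad h_j=\nabla p(e_j)^2-\nabla p(e_j')^2.$$

The vector $h$ is determined by the values of $\nabla p$ on $F$. Let $\kappa=(i+1)\ln16$ and $a=\rho|F|/r$. Summing over all integer vectors on $F$,

$$\sum e^{-\kappa D}\le\Big(\frac{1+e^{-\kappa}}{1-e^{-\kappa}}\Big)^{|F|}\le e^{a}.$$

By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-\lambda}$ every $p$ satisfies

$$\langle\sigma,h\rangle^2\le2\|h\|_2^2\,(\kappa D+a+\lambda).$$

The least $\lambda\ge0$ for which this holds thus has expectation at most 2. Since $h\ne0$ implies $D\ge1$,

$$\langle\sigma,h\rangle^2\le2(\kappa+1+\lambda)\,\|h\|_2^2\,\big(D+(a-1)_+\big).\tag{6}$$

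Fix the signs and a packing $y$. Let $p=\sum_S(P_S-P_S')1_S$, where $P_S,P_S'$ are independent Poisson variables of mean $y(S)/(2r)$. For a pair $e$ with $d_y(e)=\theta r$,

$$\mathbb E|\nabla p(e)|\le\mathbb E\,\nabla p(e)^2=\theta,\qquad\mathbb E\,\nabla p(e)^4=\theta+3\theta^2.$$

Hence $r\,\mathbb Eh_j=d_y(e_j)-d_y(e_j')$ and $r\,\mathbb E[D+(a-1)_+]\le B$.

Finally, $h_j$ is the product of $\nabla p(e_j)-\nabla p(e_j')$ and $\nabla p(e_j)+\nabla p(e_j')$. These factors have fourth moments $O(16^{-i})$ and $O(1)$, so $\mathbb Eh_j^2=O(4^{-i})$. Take square roots in (6), average over $p$, and apply the Cauchy–Schwarz inequality. □

### 7.2 Summing over the scales

**Proof of Proposition 11:** *Nets.* Root $T$. Partition its edges into descending paths, called *branches*, each of which always continues towards a deepest leaf. Let $\ell(v)$ be the length of the branch containing the edge above $v$, and let $\ell=\infty$ at the root. Then $\ell$ does not decrease towards the root, and an ancestor at distance $\rho-1$ has $\ell\ge\rho$. Let $L(\rho,r)$ be the total length of the branches whose length lies in $[\rho,r)$. Here and below, $\rho$ and $r$ are powers of 16. For fixed $i$,

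$$\sum_rL(16^{-i}r,r)\le4iM.\tag{7}$$

We use two systems of grids. In the first, the $\rho$-grid consists of the integers congruent to $0$ modulo $\rho$. In the second, it consists of those congruent to $(\rho-1)/3$. Each system is nested.

Given a system, let $N_\rho$ consist of the root and the vertices with $\ell\ge\rho$ whose depth lies in the $\rho$-grid. Let $v^\rho$ be the nearest ancestor of $v$ in $N_\rho$, possibly $v$ itself, and let $(uv)^\rho=u^\rho v^\rho$. Then $v^1=v$ and $\operatorname{dist}_T(v,v^\rho)\le2\rho$. At most $2L(\rho,r)/\rho$ vertices of $N_\rho$ have $\ell<r$.

An *$r$-arc* is a subpath of a branch that has $r$ edges and whose ends have depths in the $r$-grid. For $r>1$ it splits into 16 arcs. For an arc $Q$, we write $d_y(Q)$ and $\delta_S(Q)$ for the values on the pair of its ends.

*Blocks.* Give $e=uv\in J$ the scale $r=256\,s(e)$. The *base* $\bar v$ of a vertex $v$ at this scale is its nearest ancestor with $\ell\ge r$. Call $e$ *flat* if $\operatorname{dist}_T(e)\le11s(e)$ and, in one of the two systems, $\bar u$ and $\bar v$ lie on a common $r$-arc $Q$, below its top. Write $\bar e=\bar u\bar v$.

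Let $Y_r$ consist of $H_{r/256}$, the root, and the ends of all branches of length at least $r$. Only scales $r=O(M)$ occur, so $\sum_rr|Y_r|=O(M)$.

Both ends of an edge that is not flat lie within distance $3r$ of $Y_r$. Indeed, by Lemma 5 we may assume $\operatorname{dist}_T(e)\le11s(e)$. If $\bar u$ is farther than $r$ from $Y_r$, then $\bar v$ lies on the branch of $\bar u$, and this branch extends more than $r$ in both directions. The two $r$-grids are at distance $(r-1)/3>11s(e)$, so one of them does not separate the bases, and $e$ is flat.

Assign each flat edge to one system and one arc that witness its flatness. Assign the other edges to the first system. It suffices to treat each system separately. A *block* consists of the flat edges of one arc, or of the other edges of one scale. If block $\beta$ has $m_\beta$ edges and scale $r_\beta$, then $\sum_\beta m_\beta r_\beta=O(c(J))$.

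We write the signed sum over a block as a sum of terms indexed by $i$, with $\rho=16^{-i}r\ge1$, plus a remainder for flat blocks. Each term will obey a bound of the form (5), with a quantity $B_{\beta,i}(y)$ in place of $B$, such that for every $i$ and every packing $y$,

$$\sum_\beta B_{\beta,i}(y)=O((i+1)M).\tag{8}$$

*Blocks that are not flat.* Telescope $d_y(e)$ into the differences $d_y(e^\rho)-d_y(e^{16\rho})$, where for $i=0$ the second pair is replaced by the loop $uu$. To form $F$, join each vertex of $N_\rho$ within distance $5r$ of $Y_r$, other than the root, to its nearest proper ancestor in $N_\rho$. Then add a spanning forest of the pairs $e^r$. Lemma 12 applies.

Since $Y_r$ contains the ends of the branches of length at least $r$, the part of these branches within distance $5r$ of $Y_r$ is covered by $O(|Y_r|)$ subpaths of length at most $10r$. So $F$ consists of $O\big((r|Y_r|+L(\rho,r))/\rho\big)$ edges of cost $O(\rho)$, and $O(|Y_r|)$ edges of cost $O(r)$. Hence $B=O(r|Y_r|+L(\rho,r))$. By (7), these blocks satisfy (8).

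*Flat blocks.* Call an arc *odd* for $S$ if $S$ separates its ends. An odd arc of length greater than 1 has an odd arc among its 16 parts. Starting from an odd arc $Q$ and always choosing the topmost odd part, we reach a tree edge $\tau(Q,S)\in\delta(S)$. Let $S_Q$ be the set of vertices below this edge. If $Q$ is not odd, let $S_Q=\emptyset$.

For $e$ in the block of $Q$, define

$$\eta_\rho(e,S)=\delta_S(e^\rho)-\delta_{S_Q}(\bar e^{\,\rho}).$$

The ends of $e^r=\bar e^{\,r}$ are ends of $Q$, so $\eta_r=0$. Therefore

$$\delta_S(e)=\delta_{S_Q}(\bar e)+\sum_{i\ge1}\big(\eta_\rho(e,S)-\eta_{16\rho}(e,S)\big).\tag{9}$$

Fix $i\ge1$. Let $F$ contain the $r/\rho$ pairs of ends of the $\rho$-arcs in $Q$. For every $w\in N_\rho$ with $\ell(w)<r$ whose base lies on $Q$ below its top, add two *side edges*, to the nearest proper ancestors of $w$ in $N_\rho$ and in $N_{16\rho}$. Let $n_Q$ be the number of side edges. Each costs $O(\rho)$. Put

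$$b=\sum_{e\in F}d_y(e)-d_y(Q).$$

Suppose that $S$ cuts exactly $\delta_S(Q)$ edges of $F$. Then it cuts no side edge, and it induces the same cut as $S_Q$ on $N_\rho\cap Q$. Hence $\eta_\rho=\eta_{16\rho}=0$. In the $i$th term we may thus replace $y$ by its restriction $y'$ to the remaining sets. Each of these cuts more than $\delta_S(Q)$ edges of $F$, so

$$\sum_Sy'(S)\le b,\qquad\sum_{e\in F}d_{y'}(e)\le2b.$$

Lemma 12, applied to $y'$, bounds the part of the term that involves $\delta_S$, with $B_{Q,i}=2b+\rho n_Q$.

The part that involves $\delta_{S_Q}$ has the form $\sum_{\tau\in Q}\mu_\tau\xi_\tau$. Here $\mu_\tau$ is the $y'$-weight of the sets with $\tau(Q,S)=\tau$, and

$$\xi_\tau=\sum_e\sigma_e\big(1[\tau\text{ separates }\bar e^{\,\rho}\text{ in }T]-1[\tau\text{ separates }\bar e^{\,16\rho}\text{ in }T]\big).$$

We have $\mu_\tau\le d_y(\tau)\le1$ and $\sum_\tau\mu_\tau\le b$. So this part is at most $(b\sum_\tau\xi_\tau^2)^{1/2}$ in absolute value. Each $e$ contributes to $O(\rho)$ of the $\xi_\tau$, and so $\mathbb E\sum_\tau\xi_\tau^2=O(16^{-i}mr)$. This part therefore obeys a bound of the form (5) as well.

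To check (8), define the *defect* of an arc of length greater than 1 as the sum of $d_y$ over its 16 parts minus its own $d_y$. Defects are nonnegative. Their total telescopes to at most $\sum_{\tau\in E(T)}d_y(\tau)\le4M$. Apart from the side edges, $b$ is the sum of the defects of the arcs in $Q$ that are longer than $\rho$. For fixed $i$, each defect is counted for at most $i$ arcs $Q$. By (7), the side edges contribute $O(iM)$. This proves (8).

*The sum of the terms.* By (5), (8) and the Cauchy–Schwarz inequality, for every $y$ the terms add up to at most

$$O(\sqrt M)\sum_i2^{-i}(i+1)\Big(\sum_\beta\Lambda_{\beta,i}^2\,m_\beta r_\beta\Big)^{1/2}.$$

This does not depend on $y$, and its expectation is $O(\sqrt{M\,c(J)})$.

*The remainder.* It remains to bound the contribution of $\delta_{S_Q}(\bar e)$ in (9). For a tree edge $\tau$, list by increasing scale the $n_\tau$ flat edges $e$ such that $\tau$ separates $\bar e$. Let $R_\tau$ be the largest absolute partial sum of their signs. Doob's inequality gives $\mathbb ER_\tau\le2\sqrt{n_\tau}$.

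For fixed $S$, the arcs $Q$ with $\tau(Q,S)=\tau$ form an initial segment of the chain of arcs containing $\tau$. This segment is empty unless $\tau\in\delta(S)$. So the remainder is at most $\sum_\tau d_y(\tau)R_\tau\le\sum_\tau R_\tau$. Finally, $\sum_\tau n_\tau\le11\sum_{e\in J}s(e)=O(c(J))$, and $T$ has at most $4M$ edges. Hence $\sum_\tau\mathbb ER_\tau=O(\sqrt{M\,c(J)})$. □

**Proof of Theorem 10:** Set aside the integer parts of $x$. Let the $z_e\in\{0,1\}$ be independent with means $x_e$, so that $\mathbb E\,c(z)=c(x)$. By duality, the cheapest $w\ge0$ with $z+w\succeq x$ has cost

$$c(w)=\max_{y\ \mathrm{packing}}\sum_e(x_e-z_e)d_y(e).$$

By Jensen's inequality, replacing $x$ by an independent copy $z'$ of $z$ does not decrease the expectation of this maximum. Given $J=\{e:z_e\ne z_e'\}$, the differences $z_e'-z_e$ on $J$ are independent uniform signs. Also $\mathbb E\,c(J)\le2c(x)$. Proposition 11, applied with the normalized costs, gives $\mathbb E\,c(w)=O(\sqrt{M(c(x)+M)})$. Round $w$ by Proposition 4 and add the result to $z$.

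If $f\ge k$ on all cuts, then $M\le2Z_f/k$, because the cut relaxation of the spanning tree problem has gap at most 2 [3, Theorem 14]. This gives the bound on $IZ_f$. The bound on $\gamma(f)$ follows from $IZ_{f_W}\le IZ_f$ and $Z_f\le\pi(f)Z_{f_W}$. □

### 7.3 A matching lower bound

**Proposition 13** *For every integer $k\ge1$ there are instances with $f\ge k$ on all cuts and $IZ_f/Z_f\ge1+1/\sqrt{2k}-o(1)$ as $|V|\to\infty$.*

**Proof:** Take the complete bipartite graph with sides $A,B$ of size $n$ and unit costs. Let $x\equiv k/n$ and $f(S)=\lfloor x(\delta(S))\rfloor$. Then $f\ge k$ on all cuts, and $Z_f\le kn$.

Let $z$ be an integer solution on this graph. Give the vertices $a\in A$ independent uniform signs $\sigma_a$. Give each $b\in B$ the sign of $\xi_b=\sum_az_{ab}\sigma_a$, breaking ties arbitrarily. Let $S$ be the set of positive vertices. Then

$$2z(\delta(S))=c(z)-\sum_b|\xi_b|,\qquad 2f(S)\ge kn-k\Big|\sum_a\sigma_a\Big|-2.$$

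Since $\sum_az_{ab}^2\ge z(\delta(b))\ge k$, Khintchine's inequality gives $\mathbb E|\xi_b|\ge\sqrt{k/2}$. Taking expectations in $z(\delta(S))\ge f(S)$ yields

$$c(z)\ge kn+n\sqrt{k/2}-k\sqrt n-2.\qquad\square$$
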